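# A Direct Proof of the Discretization Bound for Moment Ambiguity Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Restricting the support to finitely many points is a common way of making a distributionally robust optimization (DRO) problem computable. For ambiguity sets given by Lipschitz moment conditions on a bounded support, Liu, Pichler and Xu proved under the Slater condition that the resulting error in the Kantorovich metric is at most linear in the mesh size, once the mesh is fine enough. Their proof passes through a Hoffman lemma for measures and a discrete version of it. We prove their theorem in a few lines and without auxiliary results: a feasible measure is mixed with the Slater measure, with a weight fixed in advance, and then rounded. The proof says explicitly how fine the mesh must be, and examples show that neither this threshold nor the constant can be improved in general. One additional separation argument gives the same bound under the weaker Slater type condition, which admits equality constraints.

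**Keywords:** ambiguity set, moment conditions, discretization, Kantorovich metric, Slater condition

**Classification:** 90C15, 90C31

## 1 Introduction

A decision maker who knows only some moments of an uncertain parameter may plan against the worst distribution compatible with them. This leads to the problem

$$\min_{x\in X}\ \sup_{P\in\mathcal C}\ \mathbb E_P[f(x,\xi)],\qquad \mathcal C:=\{P\in\mathscr P(\Xi):\ \mathbb E_P[\Psi(\xi)]\in\mathcal K\}. \tag{1}$$

Here $X\subset\mathbb R^n$, $\mathscr P(\Xi)$ is the set of Borel probability measures on $\Xi\subset\mathbb R^k$, the map $\Psi$ takes values in a finite dimensional space $Y$ of vectors and matrices, and $\mathcal K\subset Y$ is a closed convex cone. For computation one keeps only the set $\mathcal C_N$ of those measures in $\mathcal C$ that are carried by $N$ prescribed nodes. The question is how much is lost.

The main theorem of Liu, Pichler and Xu [3, Theorem 12] answers this question for bounded $\Xi$ and Lipschitz $\Psi$ under the Slater condition. On sufficiently fine meshes, it bounds the Hausdorff distance between $\mathcal C$ and $\mathcal C_N$ by an explicit multiple of the mesh size. Their proof rounds a measure to the nodes, using the Voronoi projection of Pflug and Pichler [5], and then repairs the violated constraints. The repair requires a Hoffman lemma, which they prove following Robinson [7] and carry over to the discrete system by weak convergence.

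Liu, Yuan and Zhang [4] later treated equality and inequality constraints together, again by developing Hoffman error bounds. Chen, Sun and Xu [1] also allow equalities. Lei and Mehrotra [2] quote the theorem of [3] and apply it to chance constrained models.

Our observation is that no repair is necessary. The largest possible effect of rounding on the moments is known beforehand, so exactly that much slack can be created in the original system, where the Slater condition is given. The contributions are as follows.

- We give a direct proof of [3, Theorem 12] under its original hypotheses, with an explicit mesh threshold in place of "$N$ sufficiently large" (Theorem 2). The constant and the threshold are best possible in general (Example 5).
- We show that the same construction gives the same bound when the Slater condition is weakened to the Slater type condition (Theorem 6).
- For costs that are uniformly Lipschitz in $\xi$, we recover the estimates of [3, Theorem 14] for the optimal value and, under quadratic growth, for the optimal solution (Theorem 7).

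The two operations we use are classical. Mixing with a Slater point is Robinson's device [7], and it also underlies the Hoffman lemma in [3]. Nearest-node rounding is standard in quantization [5], and it appears together with strict feasibility in the approximation of constrained Markov decision processes; see Saldi [8]. What we contribute is a way of combining them that makes the error bound theory unnecessary for this theorem.

**Notation.** We write $\langle P,h\rangle:=\int_\Xi h\,dP$. The space $Y$ carries the Euclidean (Frobenius) norm $\|\cdot\|$, with inner product $u\cdot y$ and closed unit ball $\mathcal B$. The Dirac measure at $\xi$ is $\delta_\xi$.

## 2 Distances between measures and between supports

Let $d$ be the metric of $\Xi$, normally the Euclidean one, and let $D$ be the diameter of $\Xi$. When $D<\infty$, Lipschitz functions on $\Xi$ are bounded, so all integrals below exist. The Kantorovich metric is

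$$\mathsf{dl}_K(P,Q):=\sup\{|\langle P,g\rangle-\langle Q,g\rangle| :\ g:\Xi\to\mathbb R\text{ is 1-Lipschitz}\}.$$

Given nodes $\Xi^N=\{\xi^1,\dots,\xi^N\}\subset\Xi$, the mesh size and the discretized ambiguity set are

$$\beta_N:=\sup_{\xi\in\Xi}\ \min_{1\le i\le N}d(\xi,\xi^i),\qquad \mathcal C_N:=\{Q\in\mathcal C:\ Q(\Xi^N)=1\}.$$

Because $\mathcal C_N\subset\mathcal C$, the Hausdorff distance between the two sets is

$$\mathbb H(\mathcal C_N,\mathcal C)=\sup_{P\in\mathcal C}\ \inf_{Q\in\mathcal C_N}\mathsf{dl}_K(P,Q).$$

Let $T:\Xi\to\Xi^N$ send each point to its nearest node, taking the smallest index in case of a tie. This map is Borel, and $d(T(\xi),\xi)\le\beta_N$ for all $\xi$.

## 3 Discretization of the ambiguity set

### 3.1 The bound under the Slater condition

**Assumption 1** (Slater condition). For some $P_0\in\mathscr P(\Xi)$ and $\alpha>0$,

$$\langle P_0,\Psi\rangle+\alpha\mathcal B\subset\mathcal K.$$

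**Theorem 2** (Discretization bound). *Suppose:*

*(a) Assumption 1 holds,*

*(b) $D<\infty$, and $\|\Psi(\xi)-\Psi(\xi')\|\le\ell\,d(\xi,\xi')$ for all $\xi,\xi'\in\Xi$,*

*(c) $\ell\beta_N\le\alpha$.*

*Then $\mathcal C_N$ is nonempty and*

$$\mathbb H(\mathcal C_N,\mathcal C)\le\Big(1+\frac{\ell D}{\alpha}\Big)\beta_N. \tag{2}$$

*Proof.* Put $\lambda:=\ell\beta_N/\alpha\in[0,1]$. Take any $P\in\mathcal C$ (this set contains $P_0$) and define

$$R:=(1-\lambda)P+\lambda P_0,\qquad Q:=R\circ T^{-1}. \tag{3}$$

Since $\mathcal K$ is convex,

$$\langle R,\Psi\rangle+\lambda\alpha\mathcal B=(1-\lambda)\langle P,\Psi\rangle+\lambda\big(\langle P_0,\Psi\rangle+\alpha\mathcal B\big)\subset\mathcal K.$$

This ball contains $\langle Q,\Psi\rangle$, because

$$\|\langle Q,\Psi\rangle-\langle R,\Psi\rangle\|=\|\langle R,\Psi\circ T-\Psi\rangle\|\le\ell\beta_N=\lambda\alpha. \tag{4}$$

Hence $Q\in\mathcal C_N$. A 1-Lipschitz function $g$ satisfies $|g\circ T-g|\le\beta_N$ and $\sup g-\inf g\le D$, so

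$$|\langle Q-P,g\rangle|=|\langle R,g\circ T-g\rangle+\lambda\langle P_0-P,g\rangle|\le\beta_N+\lambda D. \tag{5}$$

Thus $\mathsf{dl}_K(P,Q)\le\beta_N+\lambda D$, which is the right-hand side of (2). □

**Remark 3** (Recovery of the original statement). In [3, Theorem 12], Assumption 1 holds, $\Xi$ is bounded, $\beta_N\to0$, and every component of $\Psi$ is $L$-Lipschitz. Let $\rho$ be the norm of the all-ones array of the shape of $\Psi$. Summing squares over the components gives (b) with $\ell=L\rho$, and (c) holds for all large $N$. For these $N$ and every $\hat\alpha\in(0,\alpha]$, Theorem 2 yields

$$\mathbb H(\mathcal C_N,\mathcal C)\le\Big(1+\frac{L\rho D}{\hat\alpha}\Big)\beta_N, \tag{6}$$

which is the conclusion of that theorem.

The number $\hat\alpha$ enters in [3, Corollary 11] as the Slater margin that survives discretization. It is described there as an arbitrary positive number, but the argument given there presupposes $\hat\alpha<\alpha$. Example 5 below shows that (6) can fail for every $\hat\alpha>\alpha$. Theorem 2 therefore covers the entire range in which the statement is true in general.

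**Remark 4** (Comparison of the proofs). The proof in [3] has four stages:

1. a Hoffman lemma for moment systems (Theorem 2 there);
2. the Kantorovich error of the Voronoi projection (Proposition 7);
3. a Slater condition for the discrete system, obtained by weak convergence, and from it a discrete Hoffman lemma (Corollary 11);
4. a metric projection onto the compact set $\mathcal C_N$, followed by an estimate of the constraint residual.

Since taking image measures is linear, our $Q$ lies on the same segment as the measure hidden in stage 3. The saving comes from certifying feasibility by a ball around $\langle R,\Psi\rangle$, with a weight that does not depend on $P$. No Slater condition for the discrete system is then needed, and the distance from an infeasible measure to $\mathcal C_N$ never has to be estimated. Both Hoffman lemmas, the limit argument and the compactness argument drop out. The proof of Theorem 2 uses only the convexity of $\mathcal K$, and it works for any norm on $Y$.

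**Example 5** (Sharpness). Let $Y=\mathbb R$ and $\mathcal K=(-\infty,0]$.

*The constant.* Fix $0<\alpha\le\frac14$. Let $\Xi=[0,\frac14]\cup\{1\}$, with $\Psi(\xi)=\xi$ on $[0,\frac14]$ and $\Psi(1)=-\alpha$. Then $\ell=D=1$, and Assumption 1 holds with $P_0=\delta_1$. For $N\ge2$ put $h=1/(4(N-1))$ and take the nodes $h,2h,\dots,(N-1)h$ and $1$, so that $\beta_N=h$.

If $Q\in\mathcal C_N$ has mass $t$ at $1$, then $(1-t)h-t\alpha\le\langle Q,\Psi\rangle\le0$, and so $t\ge h/(h+\alpha)$. The measure $\delta_0$ belongs to $\mathcal C$, and the test function $g(\xi)=\xi$ gives

$$\mathsf{dl}_K(\delta_0,Q)\ge h+t(1-h)\ge\frac{1+\alpha}{h+\alpha}\,h.$$

Together with (2), this shows that $\mathbb H(\mathcal C_N,\mathcal C)/\beta_N\to1+1/\alpha$, which is the constant in (2).

*The threshold.* Let $\Xi=[0,b]$, $\Psi(\xi)=\xi-\alpha$ and $P_0=\delta_0$, and take $b$ as the only node. Conditions (a) and (b) hold with $\ell=1$, and $\beta_N=b$. The set $\mathcal C_N$ is empty as soon as $b>\alpha$, that is, as soon as (c) fails.

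### 3.2 The bound under the Slater type condition

This subsection is an extension and is not needed for the theorem of [3]. Assumption 1 forces $\mathcal K$ to have interior points and so rules out equality constraints. The Slater type condition [3, (14)] lets the measure depend on the direction. It asks that, for some $\alpha>0$,

$$\text{for every }u\in\mathcal B\text{ there is }S_u\in\mathscr P(\Xi)\text{ with }\langle S_u,\Psi\rangle+\alpha u\in\mathcal K. \tag{7}$$

For instance, the constraint $\mathbb E_P[\xi]=0$ on $[-1,1]$ satisfies (7) with $\alpha=1$.

**Theorem 6.** *Suppose that (7) holds, together with conditions (b) and (c) of Theorem 2. Then $\mathcal C_N$ is nonempty and (2) holds.*

*Proof.* Taking $u=0$ shows that $\mathcal C\neq\emptyset$. Fix $P\in\mathcal C$ and let $\lambda:=\ell\beta_N/\alpha$. For $S\in\mathscr P(\Xi)$, define $R_S$ and $Q_S$ by (3) with $S$ in place of $P_0$. Estimates (4) and (5) hold for every $S$. It therefore suffices to show that $\mathcal K$ meets the polytope

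$$M:=\{\langle Q_S,\Psi\rangle:\ S\in\mathscr P(\Xi)\}=(1-\lambda)\langle P,\Psi\circ T\rangle+\lambda\operatorname{conv}\Psi(\Xi^N).$$

Suppose it does not. A compact convex set and a disjoint closed convex set can be strictly separated, so there is a unit vector $u$ with $u\cdot y<u\cdot m$ for all $y\in\mathcal K$ and $m\in M$. Choose $S=S_u$ and

$$y:=\langle R_S,\Psi\rangle+\lambda\alpha u,\qquad m:=\langle Q_S,\Psi\rangle\in M.$$

Then $y\in\mathcal K$ by (7) and convexity. However, (4) gives $u\cdot m\le u\cdot\langle R_S,\Psi\rangle+\lambda\alpha=u\cdot y$, a contradiction. □

The separation step is a standard way of proving the cancellation law for convex sets, which goes back to Rådström [6]. Discretization bounds with equality constraints are already known [1, 4]. The point of Theorem 6 is that, under (7), such a bound needs neither a Hoffman lemma nor a larger constant.

## 4 The one-stage robust problem

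We now pass from the ambiguity sets to problem (1). Put

$$v(x):=\sup_{P\in\mathcal C}\langle P,f(x,\cdot)\rangle,\qquad v_N(x):=\sup_{Q\in\mathcal C_N}\langle Q,f(x,\cdot)\rangle,$$

and let $\vartheta:=\inf_X v$ and $\vartheta_N:=\inf_X v_N$. The deduction below is essentially that of [3, Theorem 14] and is included for completeness.

**Theorem 7.** *Assume the hypotheses of Theorem 2 or of Theorem 6, and let $f(x,\cdot)$ be $\kappa$-Lipschitz for every $x\in X$. Set $C_1:=\kappa(1+\ell D/\alpha)$.*

*(i) The optimal values satisfy $\vartheta_N\le\vartheta\le\vartheta_N+C_1\beta_N$.*

*(ii) Let $x^N$ minimize $v_N$ over $X$. Let $(x^*,P^*)\in X\times\mathcal C$ solve (1), so that $\langle P^*,f(x^*,\cdot)\rangle=\vartheta$. Suppose that for some $r>0$,*

$$\langle P^*,f(x,\cdot)\rangle\ge\vartheta+r\|x-x^*\|^2\quad\text{for all }x\in X.$$

*Then $\|x^N-x^*\|\le\sqrt{C_1\beta_N/r}$.*

*Proof.* The inclusion $\mathcal C_N\subset\mathcal C$ and the bound (2) give $v_N\le v\le v_N+C_1\beta_N$ on $X$. Taking infima proves (i). For (ii), use $\vartheta\ge\vartheta_N=v_N(x^N)$ to obtain

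$$r\|x^N-x^*\|^2\le\langle P^*,f(x^N,\cdot)\rangle-\vartheta\le v(x^N)-v_N(x^N)\le C_1\beta_N.\qquad\square$$

## 5 Summary and outlook

For Lipschitz moment conditions on a bounded support with a Slater measure, the discretization theorem of Liu, Pichler and Xu follows from one balance. Mixing with weight $\lambda$ creates slack $\lambda\alpha$, and rounding consumes at most $\ell\beta_N$. Equating the two gives both the constant and the mesh threshold.

We have not treated the multistage estimate in [3, Section 5], which is independent of the theorem proved here. Rounding can merge different histories, and conditional expectations are not linear in the measure. An analogue of (3) for conditional moment constraints and the nested distance would therefore need further ideas.
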